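# Bridging Token Probabilities and Self-Consistency for Minimax-Optimal Confidence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model's confidence in an answer is usually estimated from $n$ sampled reasoning paths. Self-consistency has estimation error of order $1/n$. Zhou et al. (2025a) obtain an exponential rate from path probabilities, but it takes effect only once $n$ exceeds the number of paths leading to the answer. We show that every method based only on path probabilities meets this obstacle, and we remove it with *Branch Consistency* (BC), which reweights the samples at the tokens where they diverge. BC is unbiased, uses only the probabilities of sampled tokens, and needs no further model calls. Its error obeys one finite-sample bound for every partition of the paths by prefixes, with no dependence on path length or vocabulary size. The exponential rate is thus set by the prefixes that decide the answer, however many paths follow them. Matching lower bounds hold on every token tree, even for estimators that are given the partition.

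## 1. Introduction

Large language models (LLMs) reason more reliably when several paths are sampled and their answers are pooled. Each path is expensive, so the speed at which the pooled confidence converges matters.

Self-consistency (SC; Wang et al., 2023) estimates the probability $\theta$ of an answer by its frequency, with error $\theta(1-\theta)/n$. Zhou et al. (2025a,b) split reasoning error into *estimation error* and *model error*. They propose Perplexity Consistency (PC), which adds up the probabilities of the distinct sampled paths. Their main theorem gives PC the model error of SC and the rate $(1-\theta/k)^n$, where $k$ counts the paths with the given answer. Heitzig (2023) obtains the same exponent with an unbiased estimator.

The difficulty is that $k$ counts every rewording. A model may settle on its answer early and then express it in exponentially many ways. This leads to our question: *can the rate depend only on the choices that decide the answer, when we do not know which choices these are?*

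It can. Our contributions are as follows.

(1) We compute the error of PC exactly. We also show that all path-level methods have error of order at least $1/n$ on some models whose first token decides the answer.

(2) We construct one unbiased estimator, BC, whose estimation error is at most
$$\frac2n\sum_{u\in\Pi}p_u\theta_u(1-\theta_u)+60\sum_{u\in\Pi}p_u\Big(p_u+\frac1n\Big)(1-p_u)^n$$
for **every** partition $\Pi$ of the paths by prefixes. Here $p_u$ is the probability of the prefix $u$, and $\theta_u$ is the probability of the answer given $u$.

(3) We prove lower bounds for both terms. They show that not knowing $\Pi$ costs only a universal factor.

(4) We give a variant whose error never exceeds $1+4/\sqrt n$ times that of SC. A second variant retains the per-answer rate of Zhou et al.

## 2. Problem and Analysis

We first describe sampling as a walk on a tree, and then determine what path probabilities alone can achieve.

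### 2.1 Problem Formulation

Fix a query with true answer $y$ and a candidate answer $\hat y$, and put $I=\mathbb I[\hat y=y]$. The vocabulary and the generation length are finite. The prefixes of positive probability therefore form a finite rooted tree, whose leaves are the reasoning paths. We write $v\preceq u$ if $v$ is a prefix of $u$, allowing equality.

Let $p_v$ be the probability of the prefix $v$. A child $c$ of $v$ has token probability $a_c=p_c/p_v$. These are the probabilities used by the sampler, without length normalization.

An answer map $g$ assigns an answer to each path. Let $A=\{t:g(t)=\hat y\}$ and $\theta=\sum_{t\in A}p_t$. We draw $n\ge2$ independent paths and observe their answers. The set of distinct sampled paths is $\mathcal R$. An estimate $\hat p$ has reasoning error and estimation error
$$\mathcal E(\hat p)=\mathbb E(\hat p-I)^2,\qquad \mathrm{Err}(\hat p)=\mathbb E(\hat p-\theta)^2 .$$

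A **frontier** is a set $\Pi$ of prefixes containing exactly one prefix of each path. The root alone is a frontier, and so is the set of all paths. For a frontier $\Pi$ and any set $U$ of prefixes, define
$$\mathrm{Res}(\Pi)=\sum_{u\in\Pi}p_u\theta_u(1-\theta_u),\qquad \Psi_n(U)=\sum_{u\in U}p_u\,\phi(p_u),\qquad \phi(p)=\Big(p+\frac1n\Big)(1-p)^n .$$
The residual $\mathrm{Res}(\Pi)$ is the variance of the answer that remains once $\Pi$ is reached. If it is zero, we say that $\Pi$ *decides* the answer.

The function $\phi$ is decreasing on $[0,1]$. From $(1-1/n)^n\ge1/4$ and $\lambda(\lambda+1)\le e^\lambda$ for $\lambda\ge0$, we also have
$$\phi(p)\le\frac1n,\qquad p\,\phi(p)\le\frac1{n^2},\qquad \phi(p)\ge\frac1{2n}\ \text{ for }p\le\frac1n. \tag{1}$$

### 2.2 Theoretical Analysis

The PC estimate is $\hat p^{\rm PC}=\sum_{t\in\mathcal R\cap A}p_t$. With $k=|A|$ and $\alpha=1-\theta/k$, Theorem 1 of Zhou et al. (2025a,b) states that
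$$\mathcal E(\hat p^{\rm PC})=\alpha^n\theta\big(2I-(1+\alpha^n)\theta\big)+(\theta-I)^2. \tag{2}$$
For comparison we need a form that holds for arbitrary path probabilities.

**Proposition 1 (Exact PC Error Decomposition).** *Let $M=\sum_{t\in A\setminus\mathcal R}p_t$. Then*
$$\mathcal E(\hat p^{\rm PC})=2(I-\theta)\,\mathbb EM+\mathbb EM^2+(\theta-I)^2,$$
*where $\mathbb EM=\sum_{t\in A}p_t(1-p_t)^n$ and $\mathrm{Err}(\hat p^{\rm PC})=\mathbb EM^2\ge\sum_{t\in A}p_t^2(1-p_t)^n$.*

**Remark 1.** See Appendix A.1 for the proof. Equation (2) is not an exact identity: for $k=1$, its first term should be $\alpha^n\theta(2I-\theta)$. Its rate $\alpha^n$ is right when the paths in $A$ are equally likely. In general, the least likely path in $A$ sets the rate.

Call an estimator *path-level* if it depends only on the sampled answers, the sampled path probabilities, and which samples coincide. This class contains SC, PC, the pruned version of PC due to Zhou et al., and the Horvitz–Thompson (HT) estimator studied by Heitzig (2023),
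$$\hat p^{\rm HT}=\sum_{t\in\mathcal R\cap A}\frac{p_t}{1-(1-p_t)^n}.$$

**Proposition 2 (Barrier for Path-Level Methods).** *For every $n\ge2$ and every path-level estimator, there is a model on which $\mathrm{Err}\ge1/(44n)$. The first token of this model takes two values, each with probability at least $1/4$, and decides the answer.*

**Remark 2.** This is also proved in Appendix A.1. On the same models, Theorem 1 below gives error $O((3/4)^n)$.

**Key Insights.** Multiplying token probabilities into a path probability discards the information that matters. Samples often share prefixes even when no complete path repeats, so the correction should be made at prefixes.

## 3. Methodology

We define BC and bound its error, show that the bound is optimal, and then give two variants.

### 3.1 Branch Consistency

Let $N_v$ be the number of samples passing through $v$, and let $S_v$ be the set of children that they visit. For $c\in S_v$, define
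$$w_c=\frac{\mathbb E[N_c\mid N_v,S_v]}{N_v}=\frac{\sum_{\mathbf j}j_c\prod_{d\in S_v}a_d^{j_d}/j_d!}{N_v\sum_{\mathbf j}\prod_{d\in S_v}a_d^{j_d}/j_d!}. \tag{3}$$
The sums run over vectors $(j_d)_{d\in S_v}$ of positive integers with total $N_v$. At a single prefix, (3) is the classical Rao–Blackwell weight for sampling with replacement (Basu, 1958; Pathak, 1962).

For a visited prefix $u$, let $W_u$ be the product of the weights from the root to $u$. Put $W_u=0$ if $u$ is not visited. Branch Consistency is the estimate
$$\hat p^{\rm BC}=\sum_{t\in\mathcal R\cap A}W_t .$$
This is PC with each token probability $a_c$ replaced by $w_c$. The weights $W_t$ are nonnegative and sum to one. A token shared by all samples at a prefix has weight one, so a path's weight stops changing once it has separated from the others.

**Theorem 1 (BC Reasoning Error Decomposition).** *For every tree, every answer map and every $n\ge2$, BC is unbiased, and*
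$$\mathcal E(\hat p^{\rm BC})=\underbrace{\mathrm{Err}(\hat p^{\rm BC})}_{\text{Estimation Error}}+\underbrace{(\theta-I)^2}_{\text{Model Error}},\qquad \mathrm{Err}(\hat p^{\rm BC})\le\min_{\Pi}\Big\{\frac2n\,\mathrm{Res}(\Pi)+60\,\Psi_n(\Pi)\Big\}.$$
*The minimum is over all frontiers.*

*More generally, let $f$ map the paths into a Euclidean set of diameter at most one. Then $\sum_tW_tf(t)$ is unbiased for $\mathbb Ef$. Its mean squared error obeys the same bound, with $\mathrm{Res}(\Pi)=\sum_{u\in\Pi}p_u\mathrm{Var}(f\mid u)$, where variances are summed over coordinates.*

**Remark 3.** The proof occupies Appendices A.2–A.4. Its main step is a second-moment bound for $W_u$ that loses nothing as the depth grows. Three choices of frontier show what the theorem says.

- **The root** gives $\mathrm{Err}\le2\theta(1-\theta)/n$. Thus BC stays within a factor two of SC even when all path probabilities are tiny.
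- **A deciding frontier** with smallest probability $p_{\min}$ gives
$$\mathrm{Err}\le60\min\Big\{\Big(p_{\min}+\frac1n\Big)(1-p_{\min})^n,\ \frac{|\Pi|}{n^2}\Big\}.$$
The path probability $\theta/k$ in (2) is replaced by a prefix probability. For a bounded number of prefixes, the rate is at least quadratic however small $p_{\min}$ is.
- **The set of all paths** gives a comparison with PC on every model. Take $f$ to be the one-hot answer vector divided by $\sqrt2$. By Proposition 1,
$$\sum_{\hat y}\mathrm{Err}(\hat p^{\rm BC})\le120\sum_{\hat y}\Big(\mathrm{Err}(\hat p^{\rm PC})+\frac1n\,|\mathrm{Bias}(\hat p^{\rm PC})|\Big).$$

### 3.2 Optimality

Let $\mathcal G(\Pi,s)$ be the class of answer maps with $\mathrm{Res}(\Pi)\le s$. We allow a competing estimator to know $\Pi$, $s$ and every probability in the tree. It learns $g$ only on the sampled paths.

**Theorem 2 (Optimality of BC).** *Fix any tree, any frontier $\Pi$, $s\ge0$ and $n\ge2$. Let $\mathsf R$ be the largest estimation error of a given estimator over $\mathcal G(\Pi,s)$. Let $L$ be the total probability of the members of $\Pi$ with $p_u\le1/n$.*

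*(a) If the estimator is unbiased on $\mathcal G(\Pi,s)$, then $\mathsf R\ge\Psi_n(\Pi)/8$.*

*(b) For any estimator, $\mathsf R\ge\Psi_n(\Pi)/204$ if $L=0$ or $L\ge1/n$. Otherwise, $\mathsf R\ge(\Psi_n(\Pi)-n^{-2})/8$.*

*(c) Suppose that $s\ge2/n$ and that the paths with $p_t\le1/n$ have total probability at least $s$. Then, for any estimator, $\mathsf R\ge s/(392n)$.*

**Remark 4.** See Appendix A.5 for the proof. For $s=0$, BC is minimax among unbiased estimators up to a universal factor, simultaneously for all trees, frontiers and sample sizes. Allowing bias saves at most a further constant factor and an additive $O(n^{-2})$.

Once $n>1/p_{\min}$ we have $L=0$, so no estimator improves the exponential rate $(1-p_{\min})^n$. Under the condition in (c), the minimax error over all estimators has order $s/n+\Psi_n(\Pi)$, which BC attains.

### 3.3 Probability Thresholds

The factor two relative to SC can be reduced by leaving unlikely prefixes uncorrected. Fix $\tau\in(0,1)$, and call a prefix *rare* if its probability is at most $\tau$. Define $\mathrm{BC}_\tau$ by adding the counts of the rare children to the conditioning in (3). A rare child then has weight $N_c/N_v$.

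**Theorem 3 (Effectiveness of Thresholding).** *$\mathrm{BC}_\tau$ is unbiased. With $\kappa=\min\{2,\,1+4/(n\tau)\}$,*
$$\mathrm{Err}(\hat p^{\mathrm{BC}_\tau})\le\min_\Pi\Big\{\frac\kappa n\,\mathrm{Res}(\Pi)+60\,\Psi_n(\Pi)+\frac5n\sum_{u\in\Pi:\,p_u\le\tau}p_u\Big\}.$$

**Remark 5.** This is proved together with Theorem 1. For $\tau=n^{-1/2}$, the error is at most $1+4/\sqrt n$ times that of SC on every model. The exponential bound of Remark 3 still holds once $n>p_{\min}^{-2}$.

A frontier covers all answers, whereas (2) concerns only the paths of $\hat y$. To retain that feature, we can use HT weights on the likely paths:
$$\hat p^{\rm BC+}=\sum_{t\in\mathcal R\cap A:\ p_t>1/n}\frac{p_t}{1-(1-p_t)^n}+\sum_{t\in\mathcal R\cap A:\ p_t\le1/n}W_t .$$

**Corollary 4 (Per-Answer Rate).** *BC+ is unbiased and satisfies $\mathrm{Err}(\hat p^{\rm BC+})\le8\Psi_n(A)$. If $A$ consists of $k$ equally likely paths, this bound is $8(\theta/k+1/n)\,\theta\alpha^n$. If no path in $A$ has probability above $1/n$, then BC+ equals BC and also obeys Theorem 1.*

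**Remark 6.** See Appendix A.6 for the proof. For the correct answer with equally likely paths, the reasoning error of PC exceeds the model error by at least $2(1-\theta)\theta\alpha^n$. BC+ keeps this exponent, with a prefactor of order $\theta/k+1/n$ in place of $1-\theta$.

## 4. Worked Examples

Two models that can be computed by hand illustrate the results.

**RQ1: Efficiency.** How large can the gain be?

Let a fair binary first token decide the answer, and let it be followed by one of $k$ equally likely continuations. BC returns exactly $1/2$ unless all samples share their first token. The estimation errors are:

| Method | PC | SC | HT | BC |
|---|---|---|---|---|
| Limit as $k\to\infty$ | $1/4$ | $1/(4n)$ | $1/(4n)$ | $2^{-n-1}$ |

**RQ2: Reliability.** Would it suffice to renormalize token probabilities over the visited children?

It would not. Let one path of length $m$ give $\hat y$. At each step, let the model leave this path for another answer with probability $1/m$. Fix $n$ and let $m\to\infty$, so that $\theta\to1/e$.

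The renormalized estimate is $0$ if the long path is missed, and at least $(1-1/m)^n$ otherwise. Its limiting error is therefore at least $e^{-2}$ for every $n$. In contrast, BC has error at most $2\theta(1-\theta)/n$ for every $m$, and BC+ has error $O((1-\theta)^n)$.

## 5. Related Work

Our results connect LLM confidence estimation with sampling theory.

**LLM Confidence Estimation.** The error decomposition and PC are due to Zhou et al. (2025a,b). Huang et al. (2026) read the full answer distribution at the end of each path and derive optimal stopping rules. Re et al. (2026) reduce variance using next-token distributions and designed or learned potentials. Averaging such per-path quantities, for a fixed potential, changes the constant in the $1/n$ rate. The general form of Theorem 1 can be applied on top of any bounded quantity of this kind. Iwase et al. (2026) also use prefixes, by regenerating continuations. The observation that a few tokens can determine an outcome appears in Bigelow et al. (2024).

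**Sampling Theory.** Heitzig (2023) analyzes the Horvitz–Thompson (1952) estimator for samples that reveal their probabilities. His analysis already gives the path-level rate in Corollary 4. The local weight (3) is due to Basu and Pathak, and Kool et al. (2020) use related weights for sampling without replacement.

For one known frontier, our problem is post-stratification with possibly empty strata (Fuller, 1966; Doss et al., 1979). As we recall it, Fuller also proposes repeated two-way splitting, which is a precursor of our recursion. Carpentier and Munos (2013) and Chopin et al. (2025) adapt to tree partitions, but they choose where to sample.

Theorem 2(a) is the argument of Godambe and Joshi (1965); see Aronow and Lopatto (2026) for bounded outcomes under general designs. Our other lower bounds use Le Cam's two-point method. The leave-one-out construction in Lemma 4 follows the idea of Good (1953).

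To our knowledge, the new element is the depth-free bound of Theorem 1, which makes one estimator optimal for all frontiers at once from ordinary independent samples.

## 6. Conclusion

Token probabilities give exponential convergence at a rate set by the prefixes that decide the answer. Path probabilities alone cannot do this. BC attains the optimal rate without locating those prefixes, and it keeps the model error of SC.

**Limitations and Future Work.** The constants are not optimized, and we report no LLM experiments. A gain over SC requires prefixes of probability at least about $1/n$ to carry information about the answer. How often this happens in deployed models is an empirical question. The lower bounds do not cover methods that steer generation or evaluate answers on unsampled paths. We do not address reducing the model error.

## Appendix A. Theoretical Results

### A.1 Proof of Propositions 1 and 2

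*Proof of Proposition 1.* We have $\hat p^{\rm PC}=\theta-M$, and a path $t$ is missed with probability $(1-p_t)^n$. Expand $(\theta-I-M)^2$ and use $M^2\ge\sum_{t\in A\setminus\mathcal R}p_t^2$. ∎

In all lower bounds we may assume that the estimator is deterministic. Averaging over its internal randomness preserves its mean and does not increase its error.

**Lemma 1 (Two-Point Bound).** *Let $P_\pm$ be laws on a finite set, with affinity $\rho=\sum\sqrt{P_+P_-}$. For any statistic $Z$ and numbers $z_\pm$,*
$$\max_\pm\mathbb E_\pm(Z-z_\pm)^2\ge\rho^2(z_+-z_-)^2/4 .$$

*Proof.* At each point with $P_++P_->0$,
$$P_+(Z-z_+)^2+P_-(Z-z_-)^2\ge\frac{P_+P_-}{P_++P_-}(z_+-z_-)^2 .$$
Sum over these points. By Cauchy–Schwarz, $\rho^2\le2\sum P_+P_-/(P_++P_-)$. ∎

*Proof of Proposition 2.* Let $m=\lceil\sqrt{n+1}\,\rceil$, so that $2\le m\le2\sqrt n$. Put $\theta_\pm=(1\pm1/m)/2$, and let $K$ be a multiple of $2m$. Model $\pm$ has $K$ equally likely paths. Of these, $K\theta_\pm$ start with one token and give $\hat y$. The rest start with a second token and give a fixed other answer.

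All path probabilities equal $1/K$ in both models. As $K\to\infty$, the probability of a coincidence among the samples tends to zero. The affinity of the path-level data therefore tends to that of the two Bernoulli samples, namely $(1-m^{-2})^{n/2}$.

Since $(1-m^{-2})^n\ge(n/(n+1))^n>1/e$, we have $\rho^2\ge1/e$ for large $K$. Lemma 1 gives error at least $1/(4em^2)\ge1/(44n)$ in one of the two models. ∎

### A.2 Second Moments of the Weights

In Appendices A.2–A.4 we allow $0\le\tau<1$. The case $\tau=0$, with $\kappa=2$, is BC.

At a prefix $v$ visited $N\ge1$ times, the next tokens are independent draws $X_1,\dots,X_N$ from $(a_c)$. Let $\mathcal H$ record the set of visited children and the counts of the rare children. Then $w_c=\mathbb E[N_c\mid\mathcal H]/N$, and hence $\mathbb Ew_c=a_c$.

Call a nonnegative sequence *log-concave* if its support is an interval and $r_j^2\ge r_{j-1}r_{j+1}$ for all $j$. We use one external result.

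> **Walkup (1976).** If $(b_i)_{i\ge0}$ and $(b'_i)_{i\ge0}$ are log-concave, then so is their binomial convolution $\big(\sum_i\binom mi b_ib'_{m-i}\big)_{m\ge0}$.

**Lemma 2 (One Step).** *For $N\ge1$, every child $c$ and every $z\in[1/3,1]$,*
$$\mathbb E\Big[\frac{w_c^2\,z^{N_c+1}}{N_c+1}\Big]\le\frac{a_c\,(1-a_c+a_cz)^{N+1}}{N+1}.$$

*Proof.* Write $a=a_c$, $w=w_c$ and $X=N_c$.

*Step 1: log-concavity.* Each atom of $\mathcal H$ has the form $\{N_d\in J_d\text{ for all }d\}$, where each $J_d$ is a single integer or $\{1,2,\dots\}$. Let $Q$ be the binomial convolution of the sequences $(a_d^i\,\mathbb I[i\in J_d])_i$ over $d\ne c$. If $c$ is the only child, take $Q_m=\mathbb I[m=0]$. On the atom,
$$P(X=j\mid\mathcal H)=\binom Njr_j,\qquad r_j\propto a^j\,\mathbb I[j\in J_c]\,Q_{N-j}.$$
Set $r_j=0$ outside $0\le j\le N$. By Walkup's theorem, $r$ is log-concave, so $r_{i+1}r_j\ge r_ir_{j+1}$ for $i<j$. Consequently, for $\beta_j\ge0$ and nondecreasing $h_j$,
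$$\Big(\sum\beta_jh_jr_{j+1}\Big)\Big(\sum\beta_jr_j\Big)\le\Big(\sum\beta_jh_jr_j\Big)\Big(\sum\beta_jr_{j+1}\Big). \tag{4}$$
Indeed, the right side minus the left is $\sum_{i<j}\beta_i\beta_j(h_j-h_i)(r_{i+1}r_j-r_ir_{j+1})$.

*Step 2: an inverse moment.* In (4), take $\beta_j=\binom N{j+1}$ and $h_j=j+1$ for $-1\le j\le N-1$. This gives
$$\mathbb E[X\mid\mathcal H]\;\mathbb E\Big[\frac{N-X}{X+1}\,\Big|\,\mathcal H\Big]\le N-\mathbb E[X\mid\mathcal H].$$
Equivalently,
$$w\;\mathbb E\Big[\frac1{X+1}\,\Big|\,\mathcal H\Big]\le\frac1{N+1}. \tag{5}$$

*Step 3: tilting.* Let $\zeta=1-a+az$ and $dP'=z^X\zeta^{-N}dP$. Under $P'$, the count $X$ is binomial with success probability $a'=az/\zeta$. Put $w'=\mathbb E'[X\mid\mathcal H]/N$, so that $\mathbb E'w'=a'$. The sequence $r_jz^j$ is log-concave, so (5) also holds for $w'$ under $P'$.

Now take $\beta_j=\binom{N-1}jz^j$ and $h_j=z^{-j}$ in (4), for $0\le j\le N-1$. With $Z=\mathbb E[z^X\mid\mathcal H]$, the four sums are, in order, $w$, $Z(1-w')$, $1-w$ and $Zw'/z$. Hence $zw(1-w')\le w'(1-w)$, that is, $w\le w'/(z+(1-z)w')$. Therefore
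$$w^2\le w'F(w'),\qquad F(b)=\frac b{(z+(1-z)b)^2}.$$

*Step 4: Jensen's inequality.* Since $z\ge1/3$,
$$F''(b)=\frac{2(1-z)\big((1-z)b-2z\big)}{(z+(1-z)b)^4}\le0\quad\text{on }[0,1].$$
Also $F(a')=a\zeta/z$. Combining the steps gives
$$\mathbb E\frac{w^2z^{X+1}}{X+1}=z\zeta^N\,\mathbb E'\frac{w^2}{X+1}\le\frac{z\zeta^N\,\mathbb E'F(w')}{N+1}\le\frac{z\zeta^NF(a')}{N+1}=\frac{a\zeta^{N+1}}{N+1}.\qquad∎$$

Order the internal prefixes so that parents precede children, and reveal their child counts in this order. Just before $v$ is processed, $W_v$ and $N_v$ are known. Its child counts are then conditionally multinomial with parameters $N_v$ and $(a_c)$. Any term containing $W_v$ is read as zero when $N_v=0$.

**Lemma 3 (Any Depth).** *For every prefix $v$ and every $0\le\xi\le2p_v/3$,*
$$\mathbb E\Big[\frac{W_v^2\,(1-\xi/p_v)^{N_v+1}}{N_v+1}\Big]\le\frac{p_v(1-\xi)^{n+1}}{n+1}. \tag{6}$$
*Moreover,*
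$$\mathbb E[W_v^2/N_v]\le\kappa p_v/n. \tag{7}$$

*Proof.* At the root, (6) is an equality. For a child $c$ of $v$ and $\xi\le2p_c/3$, apply Lemma 2 conditionally with $z=1-\xi/p_c$. Since $1-a_c+a_cz=1-\xi/p_v$, the left side of (6) for $c$ is at most $a_c$ times the left side for $v$. Induction proves (6).

Taking $\xi=0$ and using $1/N\le2/(N+1)$ proves (7) with the factor $2$.

Now let $\tau>0$. For $N\ge1$ we have $\int_{1/3}^1z^{N+1}dz\ge\frac{26}{27(N+2)}\ge\frac1{4N}$. Hence
$$\frac1N=\frac1{N+1}\Big(1+\frac1N\Big)\le\frac1{N+1}\Big(1+4\int_{1/3}^1z^{N+1}dz\Big).$$
Apply (6) with $\xi=p_v(1-z)$ and integrate to obtain
$$\mathbb E\frac{W_v^2}{N_v}\le\frac{p_v}{n+1}\Big(1+\frac4{(n+2)p_v}\Big).$$
This proves (7) for non-rare $v$, including the root. A rare child $c$ of $v$ has $w_c=N_c/N_v$, so $\mathbb E[W_c^2/N_c]=a_c\,\mathbb E[W_v^2/N_v]$. Induction extends (7) to the rare prefixes. ∎

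### A.3 The Error at One Prefix

Let $f$ be as in Theorem 1. Put $\theta_v=\mathbb E[f\mid v]$ and $\sigma_v^2=\sum_ca_c\|\theta_c-\theta_v\|^2$. All averages of values of $f$ lie in one convex set of diameter at most one. For $N\ge1$ draws at $v$, define
$$D_v(N)=\mathbb E\Big\|\sum_cw_c\theta_c-\theta_v\Big\|^2,\qquad \chi_N(a)=\frac aN(1-a)^{N-1}\big(1+(N-1)a(1-a)\big).$$
Logarithmic differentiation shows that $\chi_N(a)/a$ is nonincreasing in $a$. In particular, $\chi_N(a)\le a/N$. Let $\omega_c(N)=a_c/N$ if $c$ is rare, and $\omega_c(N)=\chi_N(a_c)$ otherwise.

**Lemma 4 (Local Error).** *For $N\ge1$,*
$$D_v(N)\le\frac{\sigma_v^2}N\qquad\text{and}\qquad D_v(N)\le2\sum_{c:\,a_c\le1/2}\omega_c(N).$$

*Proof.* Translate $f$ so that $\theta_v=0$. We have $\sum_cw_c\theta_c=\mathbb E[\frac1N\sum_i\theta_{X_i}\mid\mathcal H]$, so Jensen's inequality gives the first bound.

*Step 1: a leave-one-out representation.* For a set $B$ of non-rare children, let $m_B$ be the average of the $\theta_c$ over $B$ with weights $a_c$, and put $m_\emptyset=0$. Let $h_B(c)=m_B$ for $c\in B$, and $h_B(c)=\theta_c$ otherwise. Then $\sum_ca_ch_B(c)=0$.

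Let $B_i$ be the set of non-rare children among the draws other than $X_i$, and put $T_i=h_{B_i}(X_i)$. Given the other draws and the event $X_i\in B_i$, the record $\mathcal H$ is determined and $\theta_{X_i}$ has mean $m_{B_i}$. Hence $\mathbb E[T_i\mid\mathcal H]=\mathbb E[\theta_{X_i}\mid\mathcal H]$. By Jensen's inequality and exchangeability,
$$D_v(N)\le\frac1N\mathbb E\|T_1\|^2+\frac{N-1}N\mathbb E\langle T_1,T_2\rangle, \tag{8}$$
where the last term is absent if $N=1$.

*Step 2: the diagonal term.* Given $B_1$, the vector $T_1$ is centered. Therefore
$$\mathbb E\|T_1\|^2\le\mathbb E\|T_1-m_{B_1}\|^2\le P(X_1\notin B_1)=\sum_{c\text{ rare}}a_c+\sum_{c\text{ non-rare}}a_c(1-a_c)^{N-1}.$$

*Step 3: the cross term.* Condition on $X_3,\dots,X_N$. Let $B$ be the set of non-rare children among these draws, and let $r=\sum_{d\in B}a_d$. The vectors $h_B(X_1)$ and $h_B(X_2)$ are independent and centered, so their inner product has mean zero.

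The pair $(T_1,T_2)$ equals $(h_B(X_1),h_B(X_2))$ except in two cases, each involving a non-rare $c\notin B$:

- one draw is $c$ and the other lies in $B$, which has probability $2a_cr$;
- both draws are $c$, which has probability $a_c^2$.

Put $e_c=\theta_c-m_{B\cup\{c\}}=\frac r{r+a_c}(\theta_c-m_B)$. Then $r(m_{B\cup\{c\}}-m_B)=a_ce_c$. The two cases change the mean inner product by
$$2a_cr\langle\theta_c,m_{B\cup\{c\}}-m_B\rangle+a_c^2\big(\|\theta_c-e_c\|^2-\|\theta_c\|^2\big)=a_c^2\|e_c\|^2 .$$
Now $\|e_c\|\le r/(r+a_c)\le1-a_c$ and $P(c\notin B)=(1-a_c)^{N-2}$. Thus
$$\mathbb E\langle T_1,T_2\rangle\le\sum_{c\text{ non-rare}}a_c^2(1-a_c)^N.$$
Substituting into (8) gives $D_v(N)\le\sum_c\omega_c(N)$.

*Step 4: removing a dominant child.* Suppose that some child $c^*$ has probability $a>1/2$, and put $b=1-a$.

If $N=1$ or $c^*$ is rare, then $\omega_c(N)=a_c/N$ for every child. The claim follows from the first bound, because $\sigma_v^2\le\sum_ca_c\|\theta_c-\theta_{c^*}\|^2\le b$.

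Otherwise $N\ge2$, so $ab^{N-1}\le ba^{N-1}$. Together with the monotonicity noted above, this gives
$$\omega_{c^*}(N)=\chi_N(a)\le\chi_N(b)\le\sum_{c\ne c^*}\chi_N(a_c)\le\sum_{c\ne c^*}\omega_c(N).\qquad∎$$

### A.4 Proof of Theorems 1 and 3

*Proof.* Telescoping gives
$$\sum_tW_tf(t)-\mathbb Ef=\sum_{v\text{ internal}}W_v\Big(\sum_{c\text{ child of }v}w_c\theta_c-\theta_v\Big).$$
In the order fixed before Lemma 3, the summands are martingale differences, because $w_c$ has conditional mean $a_c$. The estimator is therefore unbiased. For $f=\mathbb I_A$, this gives the decomposition of $\mathcal E$. By orthogonality,
$$\mathrm{Err}=\sum_{v\text{ internal}}\mathbb E\big[W_v^2D_v(N_v)\big]. \tag{9}$$

Fix a frontier $\Pi$. Call a prefix *heavy* if its probability exceeds $\max(\tau,1/n)$, and *light* otherwise. The root is heavy. Call a prefix *upper* if it is a proper prefix of a member of $\Pi$.

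Let $\Lambda$ be the total probability of the light members of $\Pi$. Let $C$ be the set of light children of heavy upper prefixes. The members of $C$ are pairwise incomparable, and every path through one of them passes through a light member of $\Pi$. Hence $\sum_{c\in C}p_c\le\Lambda$.

We bound (9) in four parts. We use the law of total variance in the form $\sum_{v\succeq u}p_v\sigma_v^2=p_u\mathrm{Var}(f\mid u)$, where $v$ runs over internal prefixes.

*(i) Prefixes that are not upper.* By the first bound of Lemma 4 and (7), these contribute at most $\kappa\,\mathrm{Res}(\Pi)/n$.

*(ii) Light upper prefixes.* Each of these has a prefix in $C$. The same bounds, with $\kappa\le2$ and $\mathrm{Var}(f\mid c)\le1/2$, give a contribution of at most $\Lambda/n$.

For the heavy upper prefixes, we use the second bound of Lemma 4 and separate light children from heavy children.

*(iii) Light children.* Since $\omega_c(N)\le a_c/N$, inequality (7) bounds their contribution by $2\sum_{c\in C}2p_c/n\le4\Lambda/n$.

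*(iv) Heavy children.* Let $H$ be the set of heavy children $c$ of upper prefixes that satisfy $a_c\le1/2$. These children are not rare. Fix $c\in H$ with parent $v$, and put
$$z=1-a_c\ge\frac12,\qquad \xi=p_c-\frac{1-p_c}n\in\Big[0,\frac{p_v}2\Big],\qquad \eta=1-\frac\xi{p_v}.$$
Since $1-p_c\ge z$, we have $\eta\ge z(1+1/(np_v))$. Bernoulli's inequality then gives
$$1+(N-1)a_cz\le\max(1,np_cz)\Big(1+\frac{N-1}{np_v}\Big)\le\max(1,np_cz)\,(\eta/z)^{N-1}.$$
Since $\eta\ge z\ge1/2$ and $np_c>1$, we also have
$$\eta^{-2}\max(1,np_cz)\le\max(4,2np_c)\le2(1+np_c).$$
Together with $1/N\le2/(N+1)$, these inequalities yield
$$\chi_N(a_c)\le4a_c(1+np_c)\,\frac{\eta^{N+1}}{N+1}.$$
Now $1-\xi=(1-p_c)(1+1/n)\le1$, so $(1-\xi)^{n+1}\le e(1-p_c)^n$. By (6),
$$\mathbb E\big[W_v^2\chi_{N_v}(a_c)\big]\le4e\,p_c\,\phi(p_c).$$

It remains to sum over $H$. Each $c\in H$ is a prefix of a member of $\Pi$, so
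$$\sum_{c\in H}p_c\phi(p_c)=\sum_{u\in\Pi}p_u\sum_{c\in H:\,c\preceq u}\phi(p_c).$$
In the inner sum, the probabilities are at least $\max(p_u,1/n)$. They at least double from each member of $H$ to the next one towards the root. For $p\le1/2$ with $\lambda=np\ge1$,
$$\frac{\phi(2p)}{\phi(p)}\le\frac{2\lambda+1}{\lambda+1}\,e^{-\lambda}\le\frac3{2e}.$$
As $\phi$ is decreasing, the inner sum is at most $\phi(p_u)/(1-\frac3{2e})$. Part (iv) therefore contributes at most
$$\frac{8e}{1-3/(2e)}\,\Psi_n(\Pi)\le50\,\Psi_n(\Pi).$$

Adding the four parts gives
$$\mathrm{Err}\le\frac\kappa n\,\mathrm{Res}(\Pi)+\frac{5\Lambda}n+50\,\Psi_n(\Pi).$$
By (1), the members of $\Pi$ with $p_u\le1/n$ contribute at most $10\Psi_n(\Pi)$ to $5\Lambda/n$. All other light members have $p_u\le\tau$. This proves Theorem 3, and the case $\tau=0$ proves Theorem 1. ∎

### A.5 Proof of Theorem 2

Let $U$ be a set of pairwise incomparable prefixes. For $\epsilon\in\{\pm1\}^U$, give the answer $\hat y$ to the paths through those $u$ with $\epsilon_u=1$. Give one fixed other answer to all remaining paths. Then $\theta=\frac12\sum_up_u(1+\epsilon_u)$. Let $\mathsf R(U)$ be the largest error of the estimator over these answer maps.

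**Lemma 5.**

*(i) $\mathsf R(U)\ge\frac14\sum_{u\in U}p_u^2(1-p_u)^n$.*

*(ii) If the estimator is unbiased for these maps, then $\mathsf R(U)\ge\Psi_n(U)/8$.*

*(iii) If all $p_u\le1/n$ and $\ell=\sum_{u\in U}p_u\ge1/n$, then $\mathsf R(U)\ge\ell/(196n)$.*

*Proof.* Draw $\epsilon$ uniformly. For fixed sampled paths, put $\beta_u=\mathbb E_\epsilon[\hat p\,\epsilon_u]$. This is zero when $u$ is not visited. Bessel's inequality for the orthonormal functions $\epsilon_u$ gives
$$\mathsf R(U)\ge\sum_u\mathbb E(\beta_u-p_u/2)^2 .$$
Restricting each term to the event that $u$ is not visited proves (i).

For (ii), unbiasedness gives $\mathbb E\beta_u=p_u/2$. Let $\pi_u=1-(1-p_u)^n$. By Cauchy–Schwarz, $\mathbb E\beta_u^2\ge p_u^2/(4\pi_u)$. Hence
$$\mathsf R(U)\ge\frac14\sum_u\frac{p_u^2(1-p_u)^n}{\pi_u}.$$
Since $\pi_u\le\min(1,np_u)$, we have $p_u/\pi_u\ge\frac12(p_u+1/n)$. This proves (ii).

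For (iii), part (i) and $(1-p_u)^n\ge1/4$ give $\sum_up_u^2\le16\mathsf R(U)$. Put $\gamma=(1+n\ell)^{-1/2}$. Under $P_\pm$, draw the signs independently with mean $\pm\gamma$. Then $\theta$ has mean $z_\pm=\ell(1\pm\gamma)/2$ and variance at most $4\mathsf R(U)$. The triangle inequality in $L^2$ gives
$$\mathbb E_\pm(\hat p-z_\pm)^2\le9\mathsf R(U).$$

The data consist of the sampled paths and the signs of the $J$ visited members of $U$. The paths have the same law under $P_+$ and $P_-$, and $\mathbb EJ\le n\ell$. By Jensen's inequality, the affinity satisfies
$$\rho=\mathbb E(1-\gamma^2)^{J/2}\ge(1-\gamma^2)^{n\ell/2}\ge e^{-1/2}.$$
Lemma 1 now gives
$$9\mathsf R(U)\ge\frac{\ell^2}{4e(1+n\ell)}\ge\frac{\ell}{8en}.$$
Since $72e<196$, this proves (iii). ∎

*Proof of Theorem 2.* For $U\subseteq\Pi$, all the answer maps above belong to $\mathcal G(\Pi,0)$, so $\mathsf R\ge\mathsf R(U)$. Part (a) is Lemma 5(ii) with $U=\Pi$.

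For (b), split $\Pi$ into $U_1=\{u\in\Pi:p_u>1/n\}$ and $U_0=\Pi\setminus U_1$. Lemma 5(i) gives $\Psi_n(U_1)\le8\mathsf R$, and (1) gives $\Psi_n(U_0)\le L/n$. The quantity $L/n$ is zero if $L=0$. It is at most $196\mathsf R$ if $L\ge1/n$, by Lemma 5(iii). In the remaining case it is less than $n^{-2}$.

For (c), add paths of probability at most $1/n$ to $U$ for as long as their total stays at most $s$. The resulting total $\ell$ satisfies $s\ge\ell\ge s-1/n\ge s/2\ge1/n$. Every answer map associated with $U$ has $\mathrm{Res}(\Pi)\le\theta\le s$. Lemma 5(iii) gives $\mathsf R\ge s/(392n)$. ∎

### A.6 Proof of Corollary 4

*Proof.* Let $A_1=\{t\in A:p_t>1/n\}$ and $A_0=A\setminus A_1$. The two sums defining BC+ are unbiased for the probabilities of $A_1$ and $A_0$, respectively.

The indicators $\mathbb I[t\in\mathcal R]$ have nonpositive covariances, because $(1-p_t-p_{t'})^n\le(1-p_t)^n(1-p_{t'})^n$. Using $(1-p)^n\le1/(1+np)$, the first sum therefore has variance at most
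$$\sum_{t\in A_1}\frac{p_t^2(1-p_t)^n}{1-(1-p_t)^n}\le\Psi_n(A_1).$$

Apply Theorem 1 to $\mathbb I_{A_0}$ with the root frontier, and then use (1). The second sum has variance at most $\frac2n\sum_{t\in A_0}p_t\le4\Psi_n(A_0)$. Hence
$$\mathrm{Err}(\hat p^{\rm BC+})\le2\Psi_n(A_1)+8\Psi_n(A_0)\le8\Psi_n(A).$$
The remaining claims follow from the definitions. ∎

## Appendix B. Pseudo Code of the BC Method

**Input:** $n$ sampled paths with their token probabilities and answers, and a threshold $\tau$ (zero for BC).

1. Build the prefix tree of the samples, record the counts $N_v$, and give the root weight $W=1$.
2. At each visited internal prefix $v$, set $w_c=N_c/N_v$ for the visited rare children.
3. Let $S$ be the set of its other visited children, and let $N'$ be their total count. Write $[z^j]$ for the coefficient of $z^j$. For $c\in S$, set
$$w_c=\frac{a_c\,[z^{N'-1}]\ e^{a_cz}\prod_{d\in S\setminus\{c\}}(e^{a_dz}-1)}{N_v\,[z^{N'}]\prod_{d\in S}(e^{a_dz}-1)}.$$
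4. Working down from the root, set $W_c=W_vw_c$.
5. For each answer, return the sum of $W_t$ over its distinct sampled paths.

Only prefixes with at least two visited children need computation, and together they have at most $2n$ visited children. Using partial products of truncated series, all weights cost $O(n^3)$ arithmetic operations once the tree is built.
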